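# Hardness of minimum shift design directly from Label Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the approximability of the minimum shift design problem ($MSD$) and of its flow formulation $UDIF$. Di Gaspero, Gärtner, Kortsarz, Musliu, Schaerf and Slany proved that both are NP-hard to approximate within $c\ln n$ for some $c>0$. Their proof imports the logarithm from Set Cover, whose hardness is itself derived from a low-error PCP by means of partition systems. We show that this detour is unnecessary. Quoting only the Label Cover theorem of Dinur and Steurer, we give a single short reduction and analyze it by flow conservation, one random choice and the AM–GM inequality. The simplification concerns the whole argument from the PCP onward; we do not avoid PCPs. The same proof gives NP-hardness within $(\ln n)^\alpha$ for every constant $\alpha\ge1$.

## 1 Introduction

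In the minimum shift design problem ($MSD$), a day is divided into timeslots, each requiring a given number of workers. A shift is an interval of timeslots, and only certain shifts are permitted. We have to staff the shifts so that the requirements are matched as closely as possible and, subject to this, few different shifts are used.

[Di Gaspero *et al.*, 2003] relate $MSD$ to the minimum edge-cost flow problem ($MECF$), in which an edge is paid for once if it carries any flow. The relevant special case is called $UDIF$:

1. The network is a directed acyclic graph on $n$ vertices, with source $s$ and sink $t$.
2. Edges at $s$ or $t$ are free and have given capacities.
3. All other edges, called *proper*, have infinite capacity.
4. We seek a maximum flow of least *cost*, where the cost is the number of proper edges carrying flow.

Their main theorem (Theorem 2.1 there) states that approximating $UDIF$ within $c\ln n$ is NP-hard for some constant $0<c<1$. The bound carries over to $MSD$.

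Written out from the underlying probabilistically checkable proof (PCP), the known argument has three parts. One constructs partition systems, uses them to reduce the PCP to Set Cover, and reduces Set Cover to $UDIF$. The partition systems are there because a single set suffices to cover an element, whereas a PCP test requires answers that match.

A flow expresses matching directly, since a unit that crosses two paths pays for both. We use this to replace all three parts by one reduction, comparable in length to the last part alone. Table 1 compares the two routes.

| | Through Set Cover | This paper |
|---|---|---|
| Reductions after the PCP | two | one |
| Auxiliary construction | explicit partition systems | none |
| Ratio shown NP-hard | $c\ln n$, with $c<1$ | $(\ln n)^\alpha$, every $\alpha\ge 1$ |

Table 1: The two routes from a PCP to $UDIF$.

The comparison has two limits. First, for a reader who takes the hardness of Set Cover as given, the earlier reduction is already short, and we do not claim to shorten it. Our saving is that this theorem and its proof are no longer needed. Second, we need a PCP with two queries. The one we quote is the one from which [Dinur and Steurer, 2014] derive their Set Cover bound. The older Set Cover bound of [Raz and Safra, 1997] starts from a PCP with more queries, which our reduction does not handle.

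### Related work

**Work on Set Cover:** The reduction through partition systems is due to [Lund and Yannakakis, 1994], and so is the standard step, used below, of choosing answers at random from short lists. Explicit systems were constructed in [Naor *et al.*, 1995]. [Di Gaspero *et al.*, 2003] quote the bound of [Raz and Safra, 1997]. The tight constant comes from [Feige, 1998; Moshkovitz, 2015; Dinur and Steurer, 2014].

**Flow-related work:** The closest results are the reductions from Label Cover to $MECF$ in [Even *et al.*, 2002] and [Chakrabarty *et al.*, 2010]. They concern networks with finite inner capacities, which $UDIF$ forbids.

Our network is that of [Chakrabarty *et al.*, 2010] with two known modifications. Costs become long paths, as in [Di Gaspero *et al.*, 2003]. Each edge of capacity one becomes a vertex of demand one, which is the classical way of removing capacities [Wagner, 1959; Ahuja *et al.*, 1993]. Related devices appear in the reductions from Steiner problems in [Hajiaghayi *et al.*, 2011] and [Chen *et al.*, 2025]. Our contribution is the observation that this combination makes Set Cover unnecessary, together with a short analysis.

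[Belgi and Nutov, 2026] prove superpolylogarithmic hardness without PCPs for Directed Steiner Tree on layered graphs with unit costs, a special case of $UDIF$. They also list concurrent work. Their reduction takes superpolynomial time and relies on the Satisfiability Hypothesis, so it does not give NP-hardness.

**Work on shift scheduling:** Turning interval constraints into flow constraints by subtracting consecutive rows goes back to [Veinott and Wagner, 1962]. [Di Gaspero *et al.*, 2003] apply this to $MSD$ in both directions. We need one direction, and include its proof.

## 2 Theoretical results

For a lower bound it suffices to treat $MSD$ on a single day, with no shift running past its end.

**Input:** A 0/1 matrix $A$ whose ones are consecutive in every column, and a vector $b$ of positive integers. Rows are timeslots and columns are shifts.

**Output:** An integer vector $x\ge0$ that minimizes the deviation $|Ax-b|_1$ and, among such vectors, has the fewest non-zero entries.

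An approximation algorithm must return a vector of minimum deviation for $MSD$, and a maximum flow for $UDIF$. Its ratio refers to the number of shifts or proper edges used.

In a $UDIF$ network, the *supply* of a vertex is the capacity of its edge from $s$, and its *demand* is the capacity of its edge to $t$. A missing edge counts as zero. A flow is *saturating* if it fills all these edges. If one such flow exists, the maximum flows are exactly the saturating flows.

**Claim 1** *Consider a $UDIF$ network with integer supplies and demands that has a saturating flow. Number the vertices other than $s,t$ as $1,\dots,n-2$ in topological order, and let $b_k$ be the total supply minus the total demand of vertices $1,\dots,k$. Suppose that $b_1,\dots,b_{n-3}>0$. Then one can construct in polynomial time an $MSD$ instance with $n-3$ timeslots and one shift per proper edge, whose zero deviation solutions are exactly the integral maximum flows.*

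Appendix A gives the proof. The claim is needed only for the $MSD$ half of the following theorem.

**Theorem 2.1** *For every constant $\alpha\ge1$, it is NP-hard to approximate $UDIF$ on $n$ vertices within $(\ln n)^\alpha$. The same holds for $MSD$ with $n$ timeslots, even on a single day and when a zero deviation solution exists.*

The case $\alpha=1$ already implies the theorem of [Di Gaspero *et al.*, 2003].

We reduce from *Label Cover*. An instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a relation $R_e\subseteq\Sigma\times\Sigma$ for every $e\in E$. We call the vertices *variables* and the edges *constraints*. An assignment $\phi:U\cup V\to\Sigma$ satisfies $e=uv$ if $(\phi(u),\phi(v))\in R_e$. The *value* of the instance is the largest fraction of constraints that one assignment satisfies. An instance of size $N$ has at most $N$ variables and at most $N$ constraints.

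The only external result used for Theorem 2.1 is the following, which builds on [Moshkovitz and Raz, 2010].

**Theorem 2.2 ([Dinur and Steurer, 2014], Corollary 1.4)** *For every constant $\gamma>0$, given a Label Cover instance of size $N$ with $|\Sigma|\le N$, it is NP-hard to decide whether its value is $1$ or at most $1/(\log N)^\gamma$.*[^1]

The reduction and its analysis are in Appendix B.

[^1]: Their framework also permits weights $p_e$ summing to one. Replacing each $e$ by $\lfloor 2|E|p_e\rfloor$ parallel copies leaves between $|E|$ and $2|E|$ constraints, preserves value $1$, and at most doubles any value. Since $\gamma$ is arbitrary, we may take the instances unweighted.

## 3 Conclusions

The logarithmic lower bound for $MSD$ and $UDIF$ follows from Label Cover in one step, with no auxiliary set system. Infinite capacities are no obstacle, because a demand of one can do the work of a capacity of one.

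The logarithm in the earlier bound was a feature of Set Cover, which the greedy algorithm approximates within a logarithmic factor. For $MSD$ and $UDIF$, no polylogarithmic ratio is achievable in polynomial time unless $P=NP$.

## A From $UDIF$ to $MSD$

We prove Claim 1.

**Proof.** Let timeslot $k$ require $b_k$ workers, for $1\le k\le n-3$. Turn each proper edge $(p,q)$ into the shift covering timeslots $p,\dots,q-1$.

Set $(Ax)_0=(Ax)_{n-2}=0$. We also have $b_0=b_{n-2}=0$, because total supply equals total demand. For $1\le k\le n-2$, the difference $(Ax)_k-(Ax)_{k-1}$ is the sum of $x$ over the proper edges leaving $k$, minus its sum over those entering $k$. The difference $b_k-b_{k-1}$ is the supply of $k$ minus its demand.

Thus $Ax=b$ holds exactly when $x$, together with full edges at $s$ and $t$, conserves flow at every vertex. $\square$

## B The hardness of $UDIF$ and $MSD$

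We prove Theorem 2.1.

**Proof.** Take a Label Cover instance with $m$ constraints, and let $d(z)$ be the degree of variable $z$. We may assume that all degrees are positive. We may also assume that no $R_e$ is empty, since otherwise the value is visibly not $1$.

A *label* is a pair $(z,i)$ of a variable and a symbol. Let $W$ be the set of *triples* $w=(e,i,j)$ with $(i,j)\in R_e$, and put $L=|W|$. Writing $u_w\in U$ and $v_w\in V$ for the ends of $e$, we call $(u_w,i)$ the *left label* of $w$ and $(v_w,j)$ its *right label*.

**The network.** Create a vertex for every variable, label and triple. There are two kinds of proper edges.

1. Each triple has an incoming edge from each of its two labels.
2. Each label $(z,i)$ is joined to $z$ by its own path of $L\,d(z)$ edges, with new inner vertices. The path leaves $z$ if $z\in U$, and enters $z$ if $z\in V$.

Table 2 lists the supplies and demands. Each column adds up to $m+L$ over all vertices.

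| Vertex | Supply | Demand |
|---|---|---|
| $u\in U$ | $d(u)$ | |
| label $(v,j)$ with $v\in V$ | one per adjacent triple | |
| $w\in W$ | | $1$ |
| $v\in V$ | | $d(v)$ |

Table 2: Supplies and demands. All others are zero.

The network is acyclic: list $U$ first, then the labels and inner vertices path by path, and $W\cup V$ last. For the instances of Theorem 2.2 we have $L\le N^3$, so $n=O(N^5)$ and the construction takes polynomial time.

**Value $1$ gives cost at most $3Lm$.** Choose any one triple for each constraint. Serve each chosen triple $w$ by a unit sent from $u_w$ through its left label. The unit that its right label holds for $w$ is then spare; send it to $v_w$. Serve every other triple from its right label.

This is an integral saturating flow. Hence, whatever the value of the instance, every maximum flow is saturating.

If the value is $1$, choose the triples according to a satisfying assignment. The flow then uses one path per variable and one edge per triple. Its cost is $L\sum_z d(z)+L=2Lm+L\le3Lm$.

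**Value at most $1/\rho^2$ forces cost at least $2\rho Lm$.** Fix $\rho>0$ and a maximum flow, not necessarily integral, of cost $C$. Let $y_w$ be the flow that triple $w$ receives from its left label. It receives $1-y_w$ from its right label, so $0\le y_w\le1$.

By conservation at a label, on either side, its path carries the sum of $y_w$ over the adjacent triples. Conservation at a variable $z$ therefore gives

$$\sum_{w:\ z\in\{u_w,v_w\}}y_w=d(z).$$

Summing over $z\in U$ shows that $\sum_w y_w=m$.

Call a label *open* if its path carries flow, and let $\ell(z)\ge1$ be the number of open labels of $z$. Counting only the edges of their paths,

$$\frac CL\ \ge\ \sum_z d(z)\,\ell(z)\ =\ \sum_w y_w\bigl(\ell(u_w)+\ell(v_w)\bigr).\tag{1}$$

Now let every variable pick one of its open labels, uniformly and independently. The number of triples with both labels picked equals the number of satisfied constraints, so it is at most $m/\rho^2$. If $y_w>0$, both labels of $w$ are open, and they are picked together with probability $1/(\ell(u_w)\ell(v_w))$. Taking expectations and using $y_w\le1$,

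$$\frac m{\rho^2}\ \ge\ \sum_w\frac{y_w}{\ell(u_w)\,\ell(v_w)}.\tag{2}$$

Add $\rho^3$ times (2) to (1), and apply the AM–GM inequality to each bracket:

$$\frac CL+\rho m\ \ge\ \sum_w y_w\left(\ell(u_w)+\ell(v_w)+\frac{\rho^3}{\ell(u_w)\,\ell(v_w)}\right)\ \ge\ 3\rho\sum_w y_w\ =\ 3\rho m.$$

Hence $C\ge2\rho Lm$.

**The gap.** Apply Theorem 2.2 with $\gamma=2\alpha+2$, and put $\rho=(\log N)^{\alpha+1}$. It is then NP-hard to tell an optimum of at most $3Lm$ from one of at least $2\rho Lm$. Since $n=O(N^5)$, the ratio $2\rho/3$ exceeds $(\ln n)^\alpha$ for all large $N$. Instances of bounded size can be solved directly. This proves the theorem for $UDIF$.

For $MSD$, use the topological order given above. Its first vertex has positive supply. The vertices with positive demand come last and have no supply. So the sums $b_k$ start positive, do not decrease before $W\cup V$ is reached, and then decrease strictly to $b_{n-2}=0$. Claim 1 therefore applies. Our upper bound used an integral flow and our lower bound holds for all maximum flows, so the resulting $MSD$ instance has a zero deviation solution and the same gap. $\square$
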